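\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{Point Cloud Registration with Adversarial Outliers\\ by Geodesically Convex Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a damped system of virtual springs register two point clouds when many of the correspondences are wrong? We show that it can, provided the \emph{stiffness} of the springs is part of the state. Our system has one spring per correspondence and $(d+1)^2$ degrees of freedom in dimension $d$, hence $16$ in 3D. Its potential energy is \emph{geodesically convex} for every input. Suppose the inliers are noiseless and still outnumber the outliers after removing the inliers on any one hyperplane. Then, for damping above an absolute constant, \emph{every} trajectory recovers the true pose at an exponential rate, wherever the outliers lie. No method tolerates more outliers if reflections are admitted as poses. For proper motions and points in general position, the condition is within one outlier of optimal. Under bounded noise, a confining term gives the system a unique, globally attracting equilibrium. With a suitable confinement, its error is linear in the noise, with a constant determined by the dimension, the inlier geometry and the margin in the outlier condition. A discrete simulation reaches this accuracy in time linear in the number of points for a fixed margin. In contrast, a 3D \emph{rigid} body with a fixed, nondecreasing, continuously differentiable spring potential cannot be both exact and globally convergent: on every point cloud, three outliers suffice to prevent it.
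\end{abstract}

\section{Introduction}
\label{sec:intro}

Given putative matches between two point clouds, \emph{point cloud registration} asks for the pose that carries one cloud onto the other. It is a basic step in object localization, reconstruction and odometry. The matches usually come from feature descriptors, and many of them are wrong~\cite{teaser}.

We study the worst case. Let $(x_i,y_i)\in\R^d\times\R^d$, $i=1,\dots,N$, be the correspondences, where $d\ge2$. An unknown set $\I$ of $\Nin$ \emph{inliers} satisfies
\begin{equation}\label{eq:model}
y_i=R^\circ x_i+\vt^\circ+\epsilon_i,\qquad \|\epsilon_i\|\le\beta,
\end{equation}
for a ground-truth pose $(R^\circ,\vt^\circ)\in \mathrm O(d)\times\R^d$. The other $m=N-\Nin$ pairs are \emph{outliers}, and both of their points are arbitrary. Let $h$ be the largest number of inliers whose points $x_i$ lie on one affine hyperplane. Even without noise, the pose can be identified for every placement of the outliers only if
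\begin{equation}\label{eq:threshold}
m<\Nin-h .
\end{equation}
For 3D points in general position, this reads $m<(N-3)/2$.

Physics-based methods register point clouds by simulating a body under virtual forces~\cite{golyanik,jauer}. Yang~\cite{yang} began their convergence theory. He joined corresponding points by Hookean springs, proved that the damped body tends to its set of equilibria, and conjectured that only the least-squares optimum is stable. Yang, Doran and Slotine~\cite{damp} proved this for generic clouds. Both papers assume that every correspondence is correct, and~\cite{yang} ends by asking for an analysis with outliers.

Outliers can be handled by combinatorial search, such as sampling minimal subsets~\cite{ransac} or finding cliques of mutually consistent matches~\cite{teaser}. The guarantees for descent methods and convex formulations are more limited. Graduated non-convexity~\cite{gnc} is effective in practice but carries no worst-case guarantee at the limit~\eqref{eq:threshold}. Orozco Bohorquez, Khoo and Ying~\cite{oky} prove that a gradient flow on $\mathrm{SO}(d)$ recovers the rotation when the points and the outliers are uniform on the sphere and the start is not too close to a half-turn. The convex relaxation of Amir, Kovalsky and Dym~\cite{srp} is exact under a dominance condition that a single distant outlier violates. Semidefinite relaxations~\cite{teaser,certifiable} grow with $N$, and Carlone's a priori bounds for them~\cite{carlone} assume certifiable hypercontractivity or anti-concentration. Wu, Khoo and Wang~\cite{wkw} identify the inliers in a Gaussian model with independent outliers.

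{\bf Contributions.} To our knowledge, we give the first mechanical system, and the first geodesically convex objective of dimension independent of $N$, that provably reaches the limit~\eqref{eq:threshold}.

Our first contribution is the construction. We add to the pose a stiffness tensor, an anchor point and a length scale, and give each spring a logarithmic energy. The potential is then geodesically convex. With a confining term of any positive strength, the system has exactly one equilibrium for every input, and it attracts all trajectories (Theorem~\ref{thm:unique}).

Our second and main contribution is recovery. With noiseless inliers, no confinement and damping $\mu>1$, condition~\eqref{eq:threshold} alone implies exponential convergence to the true pose from every initial state (Theorem~\ref{thm:exact}). With noise, and confinement proportional to $\beta$, the equilibrium has error $O(\beta)$, with a constant that does not depend on where the outliers are. If $m<\Nin-2h$, an arbitrarily weak confinement works, so $\beta$ need not be known (Theorem~\ref{thm:accuracy}). For a fixed dimension and a fixed relative margin in these conditions, a discrete simulation reaches this accuracy in logarithmically many passes over the data (Theorem~\ref{thm:simulation}).

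Our third contribution explains why we leave the rigid body. For every 3D point cloud and every fixed monotone $C^1$ spring potential, either one outlier moves the equilibrium off the true pose, or three outliers create a stable spurious one (Theorem~\ref{thm:rigid}).

Several ingredients are known. Our lift of the correspondences encodes the usual test on pairwise distances~\cite{teaser}. For $d=2$ it is the Gr\"unwald--Blaschke or Elekes--Sharir map to the Klein quadric~\cite{rudnev}. The logarithmic energy is that of Tyler's estimator~\cite{tyler}, whose geodesic convexity is known~\cite{auderset,wiesel}. That estimator recovers subspaces under conditions on the outliers~\cite{zhang,lerman}. We remove all conditions on their positions by restricting it to matrices that preserve an indefinite form. Such energies are sums of Busemann functions, as in the conformal barycenter~\cite{douady} and the stability theory of Kapovich, Leeb and Millson~\cite{klm}. Hirai and Sakabe~\cite{hirai} describe how first-order flows of unbounded convex functions escape to infinity. We instead use a direct Lyapunov argument, which allows for inertia and noise.

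Section~\ref{sec:construction} builds the system and Section~\ref{sec:stability} analyzes it. Section~\ref{sec:simulation} treats discrete time and additional random mismatches. Section~\ref{sec:conclusions} concludes.

\section{Dynamical Construction for Robust Registration}
\label{sec:construction}

Let $n=d+1$, and write vectors of $\R^{2n}$ as $z=[x;y;\alpha;\delta]$ with $x,y\in\R^d$ and $\alpha,\delta\in\R$. Define
\[
J=\diag\left(I_d,\,-I_d,\,\begin{bmatrix}0&1\\1&0\end{bmatrix}\right),\qquad
z(x,y)=\left[x;\;y;\;1;\;\tfrac12\big(\|y\|^2-\|x\|^2\big)\right],
\]
and lift each correspondence to $z_i=z(x_i,y_i)$. Then $J^2=I$ and
\begin{equation}\label{eq:lift}
z(x,y)\T J\,z(x',y')=\tfrac12\left(\|y-y'\|^2-\|x-x'\|^2\right).
\end{equation}
The lifts are exactly the vectors with $z\T Jz=0$ and $\alpha=1$. Two lifts are $J$-orthogonal precisely when some pose fits both correspondences.

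{\bf State space.} A configuration is a matrix in
\[
\M=\{Q\in\R^{2n\times2n}:\ Q\succ0,\ QJQ=J\},
\]
and a state is a pair $(Q,\dot Q)$. We write $\|z\|_Q^2=z\T Qz$ and $\Lambda=\lambda_{\max}(Q)$. Since $JQJ=Q^{-1}$, we have
\begin{equation}\label{eq:sym}
Q^{1/2}JQ^{1/2}=J,\qquad \Lambda^{-1}I\preceq Q\preceq\Lambda I .
\end{equation}

The kinetic energy is $V_k=\frac12\|\dot Q\|^2$, in the metric $\langle X,X'\rangle=\frac12\tr(Q^{-1}XQ^{-1}X')$. Under this metric the positive definite matrices form a complete manifold in which any two points are joined by a unique geodesic~\cite[Ch.~II.10]{bh}. The set $\M$ is the fixed set of the isometry $Q\mapsto JQ^{-1}J$. It is therefore a complete, totally geodesic submanifold that contains the geodesic between any two of its points. Its tangent vectors and geodesics at $Q$ are
\begin{equation}\label{eq:geodesic}
X=Q^{1/2}SQ^{1/2},\qquad Q(t)=Q^{1/2}e^{tS}Q^{1/2},\qquad\text{where } S=S\T=-JSJ .
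\end{equation}
In particular, $\dim\M=n^2$. Each configuration has a mechanical meaning.

\begin{proposition}[Pose and Stiffness]\label{prop:pose}
For every $Q\in\M$ there are a pose $(R,\vt)\in\mathrm O(d)\times\R^d$, a stiffness tensor $K\succeq I_d$, an anchor $p\in\R^d$ and a scale $\sigma>0$ such that, for all $z=[x;y;\alpha;\delta]$,
\begin{equation}\label{eq:decomp}
\|z\|_Q^2=\tfrac12\,r\T Kr+\tfrac12\,(r+2\tilde x)\T K^{-1}(r+2\tilde x)+\sigma^2\alpha^2+\sigma^{-2}\tilde\delta^{\,2}.
\end{equation}
Here $r=R\T(y-Rx-\alpha\vt)$, $\tilde x=x-\alpha p$ and $\tilde\delta=z(p,Rp+\vt)\T Jz$.
\end{proposition}

\begin{proof}
Let $u_\alpha,u_\delta$ be the last two basis vectors, so that $Ju_\delta=u_\alpha$. Put $\sigma^{-2}=\|u_\delta\|_Q^2$. The vector $JQu_\delta$ is $J$-orthogonal to itself and has $\alpha$-coordinate $\sigma^{-2}$. Hence it equals $\sigma^{-2}z(p,q)$ for some $p,q\in\R^d$.

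The linear map $Tz=[x-\alpha p;\,y-\alpha q;\,\alpha;\,z(p,q)\T Jz]$ satisfies $T\T JT=J$, $Tu_\delta=u_\delta$ and $Tz(p,q)=u_\alpha$. So $Q'=(T^{-1})\T QT^{-1}$ lies in $\M$, and $JQ'u_\delta=TJQu_\delta=\sigma^{-2}u_\alpha$. It follows that $Q'u_\delta=\sigma^{-2}u_\delta$ and $Q'u_\alpha=\sigma^2u_\alpha$. Thus $Q'=\diag(Q'',\sigma^2,\sigma^{-2})$.

The matrix $\log Q''$ anticommutes with $\diag(I_d,-I_d)$, so its diagonal blocks vanish. Write its lower left block in polar form as $-R\Sigma$, with $R\in\mathrm O(d)$ and $\Sigma\succeq0$. In the orthonormal coordinates $(R\T y-x)/\sqrt2$ and $(R\T y+x)/\sqrt2$, the matrix $Q''$ is $\diag(e^{\Sigma},e^{-\Sigma})$. Take $K=e^\Sigma$ and $\vt=q-Rp$.
\end{proof}

We call $(R,\vt)$ the \emph{pose of $Q$}. If the polar factor is not unique, all statements below hold for every choice. The registration error is
\[
\err(Q)=\big\|[\,R-R^\circ,\ \vt-\vt^\circ\,]\big\|_\op .
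\]
When $\err(Q)<2$ we have $\det R=\det R^\circ$, so a proper ground truth gives a proper estimate.

{\bf Springs and damping.} The $i$-th spring has squared length $\ell_i=\|z_i\|_Q^2$. The first term of~\eqref{eq:decomp} is the Hookean energy of the residual $y_i-Rx_i-\vt$ at stiffness $K$. The other terms set the length below which a residual is no longer felt, and lengthen the springs that disagree with the anchor. The potential energy is
\begin{equation}\label{eq:potential}
V_p(Q)=\frac1N\sum_{i=1}^N\log\ell_i+2\log\det(I+\tau Q).
\end{equation}
The parameter $\tau\ge0$ is the \emph{confinement}. When positive, it keeps the stiffness finite. The motion is subject to viscous damping with coefficient $\mu>0$.

{\bf Forces.} For a symmetric matrix $W$, let $P=Q^{1/2}WQ^{1/2}$ and
\[
X_W=QWQ-JWJ=Q^{1/2}(P-JPJ)Q^{1/2}.
\]
By~\eqref{eq:geodesic}, $X_W$ is tangent to $\M$, and $\langle X_W,X\rangle=\tr(PS)=\tr(WX)$ for every tangent vector $X$. So a function with Euclidean gradient $W$ has gradient $X_W$ on $\M$. We call $W$ \emph{admissible} if $0\preceq W\preceq Q^{-1}$. The eigenvalues of $P-JPJ$ then lie in $[-1,1]$, and therefore
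\begin{equation}\label{eq:norm}
\|X_W\|\le\sqrt n .
\end{equation}

\begin{proposition}[Dynamics of Robust Registration]\label{prop:dynamics}
The equation of motion is
\begin{equation}\label{eq:dynamics}
\ddot Q-\dot QQ^{-1}\dot Q+\mu\dot Q=JGJ-QGQ,\qquad
G=\frac1N\sum_{i=1}^N\frac{z_iz_i\T}{\ell_i}+2\tau(I+\tau Q)^{-1}.
\end{equation}
From every initial state it has a unique solution in $\M$, defined for all $t\ge0$.
\end{proposition}

\begin{proof}
The covariant acceleration is $\ddot Q-\dot QQ^{-1}\dot Q$, and $\nabla V_p=X_G$. Since $G/3$ is admissible, the force is bounded. Hence so is the speed, and completeness of $\M$ gives existence for all time.
\end{proof}

\section{Stability Analysis}
\label{sec:stability}

We use the following classical result.

\begin{theorem}[Invariant Set Theorem~\cite{slotine}]\label{thm:lasalle}
Consider a smooth autonomous system and a $C^1$ function $V$ with compact sublevel sets and $\dot V\le0$. Every trajectory converges to the largest invariant subset of $\{\dot V=0\}$.
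\end{theorem}

Our first theorem makes no assumption on the correspondences.

\begin{theorem}[Convexity and Unique Equilibrium]\label{thm:unique}
For all data and all $\tau\ge0$, the Hessian $H$ of $V_p$ on $\M$ satisfies $0\preceq H\preceq3I$. Moreover:
\begin{enumerate}
\item[(i)] if $\tau=0$, then $H\preceq I$ and $\|\nabla V_p\|\le1$;
\item[(ii)] if $\tau>0$, then for every $\mu>0$ the system~\eqref{eq:dynamics} has exactly one equilibrium $(Q^\star,0)$. It minimizes $V_p$ and is globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
We differentiate along the geodesic~\eqref{eq:geodesic} at $t=0$. The spectrum of $S$ is symmetric about zero, so $\|S\|_\op^2\le\frac12\tr S^2=\|X\|^2$. With the unit vector $u=Q^{1/2}z_i/\sqrt{\ell_i}$,
\[
(\log\ell_i)'=u\T Su,\qquad (\log\ell_i)''=u\T S^2u-(u\T Su)^2\in[0,\|X\|^2].
\]
This settles the case $\tau=0$.

For $\tau>0$, the function $\log\det(I+\tau Q(t))$ equals $\log\det(\tau^{-1}Q^{-1}+e^{tS})$ up to a constant. Let $P=(\tau^{-1}Q^{-1}+I)^{-1}$, whose eigenvalues $p_j$ lie in $(0,1)$. In an eigenbasis of $P$, the second derivative is
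\[
\tr(PS^2)-\tr(PSPS)=\frac12\sum_{j,k}\big(p_j(1-p_k)+p_k(1-p_j)\big)S_{jk}^2 .
\]
For $X\ne0$ this lies in $(0,\|X\|^2]$. Hence $0\prec H\preceq3I$.

By~\eqref{eq:sym}, $\big|\log\ell_i-\log\|z_i\|^2\big|\le\log\Lambda$. Therefore
\begin{equation}\label{eq:coercive}
V_p(Q)-V_p(I)\ \ge\ 2\log(1+\tau\Lambda)-\log\Lambda-4n\tau\ \ge\ \log\tau-4n\tau .
\end{equation}
The middle expression tends to infinity with $\Lambda$, so $V_p$ has compact sublevel sets. Being strictly convex, it has a single critical point $Q^\star$, which is its minimizer.

The total energy $V=V_k+V_p$ also has compact sublevel sets, and $\dot V=-\mu\|\dot Q\|^2$. The largest invariant subset of $\{\dot Q=0\}$ is the point $(Q^\star,0)$, so Theorem~\ref{thm:lasalle} gives convergence. This point is the strict minimum of $V$, which gives stability.
\end{proof}

It remains to show that the system moves to the \emph{right} pose. We construct a virtual displacement along which each inlier, except those near one hyperplane, does nearly one unit of work. No outlier can do more than one unit against it, so the larger group prevails.

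{\bf The inliers.} For the noisy bounds we choose the unit of length so that
\begin{equation}\label{eq:units}
\|x_i\|\le1\ \ (i\in\I),\qquad\|\vt^\circ\|\le1,\qquad\beta\le1 .
\end{equation}
This does not restrict the outliers. Put $a_i=[x_i;1]\in\R^n$, and for $\kappa\in(0,1]$ let
\[
h_\kappa=\max_{\|v\|=1}\#\{i\in\I:\ |v\T a_i|<\kappa\}.
\]
Any $h+1$ of the inlier vectors $a_i$ span $\R^n$, so $h_\kappa=h$ for all small $\kappa$.

Define $B\in\R^{2n\times n}$ by
\[
B[x;\alpha]=\left[x;\;R^\circ x+\alpha\vt^\circ;\;\alpha;\;(\vt^\circ)\T R^\circ x+\tfrac\alpha2\|\vt^\circ\|^2\right].
\]
Then $B[x;1]=z(x,R^\circ x+\vt^\circ)$, and~\eqref{eq:lift} gives $B\T JB=0$. For an inlier, $z_i=Ba_i+\zeta_i$ with
\[
\zeta_i=\left[0;\;\epsilon_i;\;0;\;\epsilon_i\T(R^\circ x_i+\vt^\circ)+\tfrac12\|\epsilon_i\|^2\right].
\]
Under~\eqref{eq:units}, every inlier satisfies
\begin{equation}\label{eq:bounds}
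\|a_i\|^2\le2,\quad\|B\|_\op^2\le5,\quad\|\zeta_i\|^2\le8\beta^2,\quad1\le\|z_i\|^2\le36,\quad\|B\T Jz_i\|^2\le40\beta^2 ,
\end{equation}
where the last bound uses $B\T Jz_i=B\T J\zeta_i$. Finally, let $\lambda(Q)=\lambda_{\max}(B\T QB)$.

\begin{lemma}[Short Springs Give an Accurate Pose]\label{lem:readout}
Suppose that for every unit vector $[x;\alpha]\in\R^n$ there is a vector $z=[x;\,R^\circ x+\alpha\vt^\circ+\epsilon;\,\alpha;\,\delta]$ with $\|\epsilon\|\le\bar\epsilon$ and $\|z\|_Q^2\le\bar\lambda$. Then $\err(Q)\le\sqrt2\,\bar\lambda+\bar\epsilon$. In particular, $\err(Q)\le\sqrt2\,\lambda(Q)$. Neither claim needs~\eqref{eq:units}.
\end{lemma}

\begin{proof}
First take $\alpha=0$, so that $\tilde x=x$. By~\eqref{eq:decomp}, the inequality $K\succeq K^{-1}$ and the parallelogram law,
\[
\bar\lambda\ \ge\ \tfrac12r\T K^{-1}r+\tfrac12(r+2x)\T K^{-1}(r+2x)\ \ge\ x\T K^{-1}x .
\]
This holds for all unit $x$, so $K\succeq I_d/\bar\lambda$. For a general unit vector $[x;\alpha]$, equation~\eqref{eq:decomp} now gives $\|r\|^2\le\bar\lambda\,r\T Kr\le2\bar\lambda^2$. The first claim follows from $Rr=(R^\circ-R)x+\alpha(\vt^\circ-\vt)+\epsilon$. For the second, take $z=B[x;\alpha]$.
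\end{proof}

\begin{lemma}[Virtual Work]\label{lem:work}
Let $W$ be admissible, and put $w_i^+=z_i\T QWQz_i/\ell_i$ and $w_i^-=z_i\T JWJz_i/\ell_i$. Then $w_i^\pm\in[0,1]$, and
\begin{equation}\label{eq:work}
\langle\nabla V_p,X_W\rangle\ \ge\ \frac1N\sum_{i=1}^N(w_i^+-w_i^-)-2\tau\tr W+2\tau\tr\big((I+\tau Q)^{-1}QWQ\big).
\end{equation}
The last term is nonnegative. Further, for any matrix $C$ with $2n$ rows, $W=C(I+C\T QC)^{-1}C\T$ is admissible, and $X_W$ is the gradient of $\log\det(I+C\T QC)$. For this $W$ and every vector $c$,
\begin{equation}\label{eq:ridge}
1-w_i^+\le\frac{\|z_i-Cc\|_Q^2+\|c\|^2}{\ell_i},\qquad w_i^-\le\frac{\|C\T Jz_i\|^2}{\ell_i},\qquad\tr W\le\|C\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\preceq QWQ\preceq Q$ and $0\preceq JWJ\preceq JQ^{-1}J=Q$, so $w_i^\pm\in[0,1]$. To get~\eqref{eq:work}, expand $\langle\nabla V_p,X_W\rangle=\tr(GX_W)$ and use $\tr((I+\tau Q)^{-1}JWJ)\le\tr W$.

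With $A=Q^{1/2}C$ we have $Q^{1/2}WQ^{1/2}=A(I+A\T A)^{-1}A\T\preceq I$, so $W$ is admissible. It is the Euclidean gradient of $\log\det(I+C\T QC)$. Minimizing a quadratic gives
\[
\min_c\ \|z_i-Cc\|_Q^2+\|c\|^2=\ell_i-z_i\T QWQz_i ,
\]
which is the first bound in~\eqref{eq:ridge}. The other two follow from $W\preceq CC\T$.
\end{proof}

For $s>0$, our Lyapunov function is
\[
\Phi_s(Q)=\log\det\big(I_n+B\T QB/s\big).
\]
It depends on the ground truth and is used only in the analysis.

\begin{lemma}[The Inliers Prevail]\label{lem:drift}
Assume~\eqref{eq:units} and $\Nin-h_\kappa-m\ge\gamma N$ with $\gamma>0$. If
\[
s\ge\frac{40\,(4\beta^2\Lambda+n\tau)}{\gamma}\qquad\text{and}\qquad\lambda(Q)\ge\frac{20\,s}{\kappa^2\gamma},
\]
then $\langle\nabla V_p,\nabla\Phi_s\rangle\ge\gamma/2$ at $Q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:work} with $C=B/\sqrt s$, and note that $\gamma\le1$. Since $\ell_i\ge1/\Lambda$, every inlier has $w_i^-\le40\beta^2\Lambda/s$. Also $2\tau\tr W\le10n\tau/s$. By the condition on $s$, these terms together lower the right side of~\eqref{eq:work} by at most $\gamma/4$.

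The same condition gives $\|\zeta_i\|_Q^2\le8\beta^2\Lambda\le s/20$. Let $v$ be a unit top eigenvector of $B\T QB$. At least $\Nin-h_\kappa$ inliers have $|v\T a_i|\ge\kappa$, and for each of them
\[
\ell_i\ \ge\ \tfrac12\|Ba_i\|_Q^2-\|\zeta_i\|_Q^2\ \ge\ \tfrac12\kappa^2\lambda(Q)-\frac{s}{20}\ \ge\ \frac{9s}{\gamma}.
\]
Taking $c=\sqrt s\,a_i$ in~\eqref{eq:ridge} yields $1-w_i^+\le(s/20+2s)/\ell_i\le\gamma/4$.

The remaining inliers have $w_i^+\ge0$, and the sum of $w_i^+-w_i^-$ over the outliers is at least $-m$. Hence
\[
\langle\nabla V_p,\nabla\Phi_s\rangle\ \ge\ \frac{\Nin-h_\kappa}{N}\Big(1-\frac\gamma4\Big)-\frac mN-\frac\gamma4\ \ge\ \frac\gamma2 .\qedhere
\]
\end{proof}

We can now prove the main theorem. Without confinement, the stiffness grows without bound while the pose converges.

\begin{theorem}[Exact Recovery from Every Initial State]\label{thm:exact}
Let $\beta=\tau=0$ and $\mu>1$. Assume~\eqref{eq:threshold}, and put $\gamma=(\Nin-h-m)/N$. Then every solution of~\eqref{eq:dynamics} satisfies
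\[
\err(Q(t))\le C_0\exp\Big(-\frac{\gamma\,t}{4n\mu}\Big)\qquad\text{for all }t\ge0 .
\]
The constant $C_0$ depends only on the inliers, the initial state, $\gamma$ and $\mu$. Moreover, $\ell_i\to0$ if $y_i=R^\circ x_i+\vt^\circ$, and $\ell_i\to\infty$ otherwise.
\end{theorem}

\begin{proof}
\emph{Step 1: inertia is a square-integrable perturbation.} Let $Y=\mu\dot Q+\nabla V_p$, and let $D_t$ be the covariant derivative along the trajectory. Equation~\eqref{eq:dynamics} says that $D_t\dot Q=-Y$. Hence $D_t\nabla V_p=H\dot Q$ and $D_tY=-\mu Y+H\dot Q$. Since $Y+\nabla V_p=2Y-\mu\dot Q$ and $0\preceq H\preceq I$,
\begin{align*}
\frac12\frac{d}{dt}\big(\|Y\|^2+\|\nabla V_p\|^2\big)
&=-\mu\|Y\|^2+2\langle Y,H\dot Q\rangle-\mu\langle\dot Q,H\dot Q\rangle\\
&\le-\mu\|Y\|^2+\mu^{-1}\langle Y,HY\rangle\ \le\ -(\mu-\mu^{-1})\|Y\|^2 .
\end{align*}
Integrating and using $\|\nabla V_p\|\le1$, we obtain
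\[
\int_0^\infty\|Y\|^2dt\ \le\ E:=\frac{(\mu\|\dot Q(0)\|+1)^2+1}{2(\mu-\mu^{-1})}.
\]

\emph{Step 2: a differential inequality.} Choose $\kappa$ with $h_\kappa=h$, and put $b=4\max_{i\in\I}\|a_i\|^2/(\kappa^2\gamma)$. When $\beta=\tau=0$, the proof of Lemma~\ref{lem:drift} does not need~\eqref{eq:units}. Indeed, every inlier has $w_i^-=0$, and those with $|v\T a_i|\ge\kappa$ have $1-w_i^+\le s\|a_i\|^2/(\kappa^2\lambda(Q))$. So $\langle\nabla V_p,\nabla\Phi_s\rangle\ge\gamma/2$ whenever $s>0$ and $\lambda(Q)\ge bs$.

Write $\phi(t)=\Phi_s(Q(t))$ and $\theta=n\log(1+b)$. If $\phi>\theta$, then $\lambda(Q)>bs$, and~\eqref{eq:norm} gives
\begin{equation}\label{eq:phi}
\mu\dot\phi=\langle\nabla\Phi_s,\,Y-\nabla V_p\rangle\ \le\ \sqrt n\,\|Y\|-\frac\gamma2\ \le\ \frac n\gamma\|Y\|^2-\frac\gamma4 .
\end{equation}

\emph{Step 3: choice of $s$.} Fix a time $\bar t$ and take $s=\lambda(Q(0))\exp(-\gamma\bar t/(4n\mu))$. Since $b\ge1$,
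\[
\phi(0)\le n\log2+\frac{\gamma\bar t}{4\mu}\le\theta+\frac{\gamma\bar t}{4\mu}.
\]
If $\phi>\theta$ on all of $[0,\bar t]$, integrate~\eqref{eq:phi} over this interval. Otherwise, integrate from the last time in $[0,\bar t]$ at which $\phi\le\theta$. In both cases $\phi(\bar t)\le\theta+nE/(\gamma\mu)$. As $\lambda(Q)\le s\,e^{\Phi_s(Q)}$, we get
\[
\lambda(Q(\bar t))\le\lambda(Q(0))\,(1+b)^n\exp\Big(\frac{nE}{\gamma\mu}\Big)\exp\Big(-\frac{\gamma\bar t}{4n\mu}\Big).
\]
Lemma~\ref{lem:readout} turns this into the error bound.

Finally, $\|Ba_i\|_Q\to0$ for every $i$, which proves $\ell_i\to0$ for correct matches. By~\eqref{eq:lift}, the Cauchy--Schwarz inequality and $JQ^{-1}J=Q$,
\[
\tfrac12\|y_i-R^\circ x_i-\vt^\circ\|^2=z_i\T JBa_i\le\sqrt{\ell_i}\,\|Ba_i\|_Q .
\]
Hence $\ell_i\to\infty$ for wrong matches.
\end{proof}

The weight of a spring in~\eqref{eq:dynamics} is $1/\ell_i$, so the wrong springs go slack by themselves. The condition of the theorem cannot be relaxed.

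\begin{proposition}[Optimality of the Threshold]\label{prop:optimal}
Take any noiseless inliers and any $m\ge\Nin-h$. There are $m$ outliers such that the resulting data also arise, up to order, from a different ground truth in $\mathrm O(d)\times\R^d$ with the same inlier points $x_i$ and $m$ outliers. If poses must be proper, the same holds for $m\ge\Nin-h'$, where $h'$ is the largest number of inliers in an affine subspace of codimension two.
\end{proposition}

\begin{proof}
Let $f$ be the reflection in a hyperplane that contains $h$ inliers. For each of the other $\Nin-h$ inliers, add the outlier $(x_i,R^\circ f(x_i)+\vt^\circ)$. Choose any remaining outliers arbitrarily. Then $x\mapsto R^\circ f(x)+\vt^\circ$ is a second ground truth. For proper poses, let $f$ be a nontrivial rotation about a subspace of codimension two that contains $h'$ inliers.
\end{proof}

For at least $d$ points in general position, $h=d$ and $h'=d-1$. Knowing that the pose is proper can then gain at most one outlier over Theorem~\ref{thm:exact}.

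We turn to noise. The next theorem applies to $Q^\star$, and hence to the limit of every trajectory for every $\mu>0$. We state it for approximate equilibria because Section~\ref{sec:simulation} needs them.

\begin{theorem}[Accuracy under Noise]\label{thm:accuracy}
Assume~\eqref{eq:model} and~\eqref{eq:units}. Let $\gamma>0$, $\kappa\in(0,1]$, and let $Q\in\M$ satisfy $\|\nabla V_p(Q)\|\le\gamma/(4\sqrt n)$.
\begin{enumerate}
\item[(i)] If $\Nin-h_\kappa-m\ge\gamma N$ and $0<\tau\le1/4$, then
\[
\err(Q)\le\frac{10^4}{\kappa^2\gamma^2}\Big(\frac{\beta^2}{\tau}+n\tau\Big).
\]
\item[(ii)] If $\Nin-2h_\kappa-m\ge\gamma N$ and $0<\tau\le\gamma/(56n)$, then
\[
\err(Q)\le\frac{500}{\kappa^2\gamma}\Big(\beta+\frac{56\,n\tau}{\gamma}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:norm}, every admissible $W$ satisfies
\begin{equation}\label{eq:small}
\langle\nabla V_p,X_W\rangle\le\gamma/4\le1/4 .
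\end{equation}

(i) We first bound $\Lambda$. Let $u$ be a unit top eigenvector of $Q$. The matrix $W=uu\T/\Lambda$ is admissible. If $\tau\Lambda\ge2$, then~\eqref{eq:work} gives
\[
\langle\nabla V_p,X_W\rangle\ \ge\ -1-\frac{2\tau}{\Lambda}+\frac{2\tau\Lambda}{1+\tau\Lambda}\ \ge\ \frac13-\tau^2\ >\ \frac14,
\]
contradicting~\eqref{eq:small}. So $\Lambda<2/\tau$, and $s=40(8\beta^2/\tau+n\tau)/\gamma$ meets the first condition of Lemma~\ref{lem:drift}. By~\eqref{eq:small} the second condition must fail, that is, $\lambda(Q)<20s/(\kappa^2\gamma)$. Now apply Lemma~\ref{lem:readout}, and note that $6400\sqrt2<10^4$.

(ii) Let $s=\max\{\beta,56n\tau/\gamma\}$, so that $0<s\le1$. Apply Lemma~\ref{lem:work} with $C=[\,B/\sqrt s,\ \sqrt s\,I_{2n}\,]$. Then
\[
2\tau\tr W\le2\tau(5n/s+2ns)\le14n\tau/s\le\gamma/4 .
\]
For an inlier, $c=[\sqrt s\,a_i;\ \zeta_i/\sqrt s]$ satisfies $Cc=z_i$. By~\eqref{eq:bounds}, $\|c\|^2\le10s$ and $\|C\T Jz_i\|^2\le76s$. Therefore
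\[
w_i^+-w_i^-\ge1-86s/\ell_i .
\]

Let $\mathcal S$ be the set of inliers with $\ell_i\le344s/\gamma$. Every other inlier has $w_i^+-w_i^-\ge1-\gamma/4$. If $|\mathcal S|\le h_\kappa$, then~\eqref{eq:work} gives
\[
\langle\nabla V_p,X_W\rangle\ \ge\ \frac{(\Nin-|\mathcal S|)(1-\gamma/4)-|\mathcal S|-m}{N}-\frac\gamma4\ \ge\ \frac\gamma2,
\]
contradicting~\eqref{eq:small}. So $|\mathcal S|>h_\kappa$, and thus $\max_{i\in\mathcal S}|v\T a_i|\ge\kappa$ for every unit $v$.

By separation, the convex hull of $\{\pm a_i:i\in\mathcal S\}$ contains the ball of radius $\kappa$. Every unit vector of $\R^n$ is therefore $\sum_{i\in\mathcal S}c_ia_i$ for some scalars with $\sum|c_i|\le1/\kappa$. The vector $z=\sum_{i\in\mathcal S}c_iz_i$ meets the hypothesis of Lemma~\ref{lem:readout} with $\bar\epsilon=\beta/\kappa$ and $\bar\lambda=344s/(\kappa^2\gamma)$. Hence $\err(Q)\le500s/(\kappa^2\gamma)$.
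\end{proof}

With $\tau=\beta/4$, part (i) gives error $O(\beta)$ throughout the range~\eqref{eq:threshold}. In part (ii), $\tau$ may be as small as we like, so no inlier threshold has to be tuned. The linear dependence on $\beta$ is unavoidable, because the noise can shift all inliers by the same vector.

{\bf Rigid bodies do not suffice.} One might hope to keep the rigid body of~\cite{yang} and only replace Hooke's law by a robust one. The next theorem rules this out. It covers the $\ell_p$ ($p>0$), Huber, Cauchy and Geman--McClure potentials, among others. It concerns fixed laws, and says nothing about schedules that change the law over time.

\begin{theorem}[Failure of Fixed Spring Laws]\label{thm:rigid}
Let $\rho:[0,\infty)\to\R$ be continuous, nondecreasing, nonconstant and $C^1$ on $(0,\infty)$. Assume that $\rho_0=\lim_{r\downarrow0}\rho'(r)$ exists in $[0,\infty]$. Consider the potential $F(g)=\sum_i\rho(\|y_i-gx_i\|)$ on $\mathrm{SE}(3)$, and any nonempty finite set of noiseless inliers with ground truth $g^\circ\in\mathrm{SE}(3)$.
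\begin{enumerate}
\item[(i)] If $\rho_0=0$, one outlier can be added so that $g^\circ$ is not an equilibrium.
\item[(ii)] If $\rho_0>0$, three outliers can be added so that $F$ has a strict local minimum $g_0\ne g^\circ$. A damped rigid body then stays near $g_0$ for an open set of initial states.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $g^\circ$ to be the identity. The inliers contribute $F_0(g)=\sum_{i\in\I}\rho(\|gx_i-x_i\|)$.

(i) The derivative of $F_0$ vanishes at the identity. An outlier whose residual has a length $r$ with $\rho'(r)>0$ exerts a nonzero force there.

(ii) Fix noncollinear points $\xi_1,\xi_2,\xi_3$, and let $\Delta(g,g_0)=\sum_j\|g\xi_j-g_0\xi_j\|$. This distance on $\mathrm{SE}(3)$ is left-invariant and locally comparable to a Riemannian one. So there is $L>0$, independent of $g_0$, with $\sum_{i\in\I}\|gx_i-g_0x_i\|\le L\Delta(g,g_0)$ for $g$ near $g_0$.

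We add the outliers $(\xi_j,g_0\xi_j)$. For any $\rho_1<\rho_0$, their energy near $g_0$ exceeds its value at $g_0$ by at least $\rho_1\Delta$. It therefore suffices to find $g_0\ne\mathrm{id}$ and $\rho_2<\rho_0$ such that
\begin{equation}\label{eq:slope}
F_0(g)\ge F_0(g_0)-(\rho_2+o(1))\,\Delta(g,g_0)\qquad\text{as }g\to g_0 .
\end{equation}
If $L\rho'(r)<\rho_0$ for some $r>0$, a translation of length $r$ works, with $\rho_2=L\rho'(r)$.

Otherwise $\rho_0$ is finite and $\rho'\ge\rho_0/L$ everywhere, so $F_0$ has compact sublevel sets. The half-turns, which are the elements $g\ne\mathrm{id}$ with $g^{-1}=g$, form a closed set. Let $g_0$ minimize $F_0$ on this set. For $\omega\in\mathfrak{se}(3)$ we have
\[
F_0(g_0e^\omega)=F_0(g_0)+\psi(\omega)+o(\|\omega\|).
\]
Here $\psi$ is a linear function plus one seminorm for each $x_i$ fixed by $g_0$. In particular, $\psi$ is convex.

Put $\omega^*=-g_0\omega g_0$, so that $(g_0e^\omega)^{-1}=g_0e^{\omega^*}$. Since $F_0(g^{-1})=F_0(g)$, we get $\psi(\omega^*)=\psi(\omega)$. The average $\bar\omega=(\omega+\omega^*)/2$ satisfies $\bar\omega^*=\bar\omega$, so $g_0e^{t\bar\omega}$ is a half-turn for small $t$. By the choice of $g_0$, $\psi(\bar\omega)\ge0$. Convexity then gives $\psi(\omega)\ge\psi(\bar\omega)\ge0$ for every $\omega$. This is~\eqref{eq:slope} with $\rho_2=0$.

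Finally, the total energy of a damped body does not increase. A body that starts near a strict local minimum with small velocity therefore stays near it.
\end{proof}

The half-turns in this proof are the robust counterparts of the $180^\circ$ equilibria found in~\cite{yang,damp}. With Hookean springs those equilibria are unstable. With a law that resists arbitrarily small stretches with finite force, as exact recovery requires, three outliers can hold the body there.

\section{Simulation of the Dynamics}
\label{sec:simulation}

\subsection{Complexity in Discrete Time}

We discretize the overdamped limit of~\eqref{eq:dynamics}, with a step size that does not depend on the data:
\begin{equation}\label{eq:euler}
Q_0=I,\qquad Q_{k+1}=Q_k\exp\big(-\tfrac13\,Q_k^{-1}\nabla V_p(Q_k)\big).
\end{equation}
Each step follows a geodesic, so the iterates stay in $\M$. A step costs $O(Nd^2+d^3)$ arithmetic operations and one exponential of a $2n\times2n$ matrix. We work in exact arithmetic.

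\begin{theorem}[Linear-Time Simulation]\label{thm:simulation}
Let the data and $\tau$ satisfy the hypotheses of part (i) or (ii) of Theorem~\ref{thm:accuracy}. Run~\eqref{eq:euler} for
\[
k\ \ge\ \frac{96\,n}{\gamma^2}\Big(\log\frac1\tau+4n\tau\Big)
\]
steps. Then the iterate with the smallest $\|\nabla V_p\|$ satisfies the error bound of that part.
\end{theorem}

\begin{proof}
Since $H\preceq3I$, Taylor's theorem along the geodesic gives $V_p(Q_{j+1})\le V_p(Q_j)-\frac16\|\nabla V_p(Q_j)\|^2$. Summing and using~\eqref{eq:coercive},
\[
\min_{j<k}\|\nabla V_p(Q_j)\|^2\le\frac6k\Big(\log\frac1\tau+4n\tau\Big)\le\frac{\gamma^2}{16n}.
\]
Theorem~\ref{thm:accuracy} now applies.
\end{proof}

In 3D, with $\tau=\beta/4$, this is a deterministic algorithm on $8\times8$ matrices. It reaches error $O(\beta/(\kappa\gamma)^2)$ in $O(\gamma^{-2}\log(4/\beta))$ passes over the data and needs no initial guess.

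\subsection{Additional Random Mismatches}

An adversarial majority cannot be tolerated, but many wrong matches in practice behave like random ones. If their distribution can be sampled, repulsive springs cancel them.

Suppose that, besides the $\Nin$ inliers and $m$ arbitrary outliers, the data contain $M$ pairs drawn independently from a distribution $\nu$. For example, $\nu$ may pair a random point of one scan with a random point of the other. Draw $M'$ further independent pairs from $\nu$, and give these \emph{decoys} the energy $-\log\ell_i$ in~\eqref{eq:potential}. Let $N=\Nin+m+M+M'$ count all the springs.

\begin{corollary}[Adversarial and Random Outliers Together]\label{cor:clutter}
There is an absolute constant $C_1$ such that, for every $\eta\in(0,1)$, the following holds with probability at least $1-\eta$. Theorems~\ref{thm:accuracy} and~\ref{thm:simulation} are valid for the modified potential, with $m$ replaced in their hypotheses by
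\[
m'=m+|M-M'|+C_1\sqrt{N\big(n^2+\log(1/\eta)\big)} .
\]
For all $\mu,\tau>0$, every trajectory converges to the set of equilibria. Under those hypotheses, all equilibria satisfy the error bound.
\end{corollary}

\begin{proof}
For $Q\in\M$ and admissible $W$, the function $f(z)=z\T X_Wz/\|z\|_Q^2$ takes values in $[-1,1]$, and $f(z_i)=w_i^+-w_i^-$. Each set $\{f>u\}$ is the positivity set of a quadratic form on $\R^{2n}$. The class of such sets has VC dimension at most $D=n(2n+1)$.

We use the uniform law of large numbers for VC classes~\cite[Theorem 8.3.23]{vershynin}, combined with the bounded differences inequality. For $M$ independent samples, with probability at least $1-\eta/2$, the number of samples in every set of the class is within $O(\sqrt{M(D+\log(2/\eta))})$ of its mean. Apply this to the mismatches and to the decoys, and integrate over $u\in[-1,1]$. Simultaneously for all $Q$ and $W$, the signed sum of $w_i^+-w_i^-$ over all springs other than the inliers is then at least $-m'$.

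The proofs of Lemma~\ref{lem:drift} and Theorem~\ref{thm:accuracy} use these springs only through this sum and the bound $|w_i^+-w_i^-|\le1$. The decoy terms are concave, so $H\preceq3I$ still holds. Inequality~\eqref{eq:coercive} holds with the same proof. Hence Theorem~\ref{thm:simulation} carries over, and Theorem~\ref{thm:lasalle} gives convergence to the set of equilibria.
\end{proof}

The number $M$ need not be known. If there are $N_0$ correspondences and $N_1\le\Nin+m$ is a known lower bound, take $M'=N_0-N_1$. For fixed $\eta$, the margin in Theorem~\ref{thm:accuracy}(i) is then $N_1-2m-h_\kappa-O(d\sqrt{N_0})$. The modified potential need not be convex, and we do not claim that its equilibrium is unique.

\section{Conclusions}
\label{sec:conclusions}

We have answered the question about outliers raised in~\cite{yang}. A rigid body with a fixed monotone $C^1$ spring potential loses either exactness or global convergence to at most three outliers. Once the stiffness joins the state, the potential becomes geodesically convex. For noiseless inliers and $\mu>1$, every trajectory then recovers the pose whenever $m<\Nin-h$, which is the identifiability limit over $\mathrm O(d)\times\R^d$. With a confining term, the same system is stable under bounded noise and can be simulated in linear time for a fixed margin.

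Several questions remain. Our potential does not distinguish rotations from reflections, so the recovery guarantees exclude coplanar 3D clouds, where only the orientation constraint determines the pose. We do not know whether Theorem~\ref{thm:exact} holds for $\mu\le1$. The constants in Theorem~\ref{thm:accuracy} are not optimized, and we have not evaluated the method numerically.

\end{document}
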